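# Shuffling Needs More Independence on Ill-Conditioned Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for without-replacement SGD assume uniformly random permutations, whereas large datasets are often shuffled by cheap pseudorandom maps. We ask how much independence the shuffle needs. The standard analysis for many epochs uses only pairwise independence. We prove that the answer changes once the number of epochs $k$ falls below the condition number $\kappa$, and that it then depends sharply on the function class. For quadratics with commuting Hessians, 4-wise independence gives the rates of Safran and Shamir (2021), and 3-wise independence does not: affine shuffles miss the with-replacement rate by a factor of $\kappa/k$, for every step size. For general quadratics with $n$ components, the independence needed by random reshuffling is $\Theta(\log n/\log(nk/\kappa))$, under mild conditions on the parameters. For smooth convex components, even an $\Omega(n)$-wise independent shuffle can lose the factor $\kappa/k$.

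## 1 Introduction

Suppose that we minimize a $\lambda$-strongly convex finite sum
$$F(x)=\frac1n\sum_{i=1}^n f_i(x)$$
by stochastic gradient descent (SGD), making $k$ passes (epochs) over the components in shuffled order. The components are convex and $L$-smooth, their gradients at the optimum have norm at most $G$, and $\kappa=L/\lambda$. The benchmark is with-replacement SGD, whose error is $G^2/(\lambda nk)$ up to logarithmic factors (Shamir and Zhang, 2013).

Safran and Shamir (2021) determined the worst-case error of shuffling on quadratics with commuting Hessians. It beats the benchmark only when $k$ exceeds the condition number, and matches the benchmark otherwise. So with few epochs, shuffling appears to be harmless.

This conclusion assumes a uniformly random permutation. Large-scale systems often compute the order on the fly from a short seed (Mitchell et al., 2022), the simplest example being the stride $t\mapsto ut+v \bmod n$. The choice can matter. The developers of the Marin 32B language model reported pathologies caused by a linear congruential shuffle, and replaced it during training (Marin, 2025).

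The usual measure of quality for such a shuffle is its independence. It is *$r$-wise uniform* if any $r$ positions receive a uniformly random tuple of distinct components. For prime $n$, a random stride is 2-wise uniform. This is all that the analysis of Mishchenko et al. (2020) uses, since the randomness enters it only through variances of partial sums. The few-epoch bound of Safran and Shamir is different. Its key lemma uses a martingale argument, which conditions on long stretches of the permutation. Is this extra randomness needed, and if so, how much of it?

Table 1 gives the answer for three nested function classes.

**Table 1.** The least $r$ such that, on every problem in the class, reshuffling with any $r$-wise uniform shuffle has error at most a polylogarithmic factor times the larger of the benchmark and the error of uniform reshuffling. The step size is $\log(nk)/(\lambda nk)$. For simplicity, $n$ is a power of two, $\log n\le k\le n^{O(1)}$, $\kappa/k\ge n^{\Omega(1)}$, and $nk/\kappa\ge C\log^7(nk)$.

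| Components | Independence needed | Possible loss below the threshold | Theorems |
|---|---|---|---|
| Commuting quadratics | $4$ | $\kappa/k$ | 1, 4 |
| Quadratics | $\Theta\big(\log n/\log(nk/\kappa)\big)$ | $(\kappa/k)^{0.9}$ | 1, 2, 5 |
| Smooth and convex | $\Theta(n)$ | $\kappa/k$ | 3 |

Our contributions are the following.

- We construct one diagonal quadratic on which every affine order, with every fixed step size, has error $\Omega\big(\frac{G^2}{\lambda nk}\cdot\frac{\kappa}{k}\big)$. This covers random strides and a standard 3-wise uniform family (Thm. 1).
- We show that this is the worst case for 2-wise uniform shuffles on commuting quadratics, and that 4-wise uniformity restores the full bounds of Safran and Shamir. In the few-epoch regime, our bound also removes their factor of the dimension (Thm. 4).
- Without commutativity, no constant independence suffices for all parameters. We determine the required amount up to a constant factor (Thms. 2 and 5).
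- Beyond quadratics, a shuffle can be exactly uniform on every set of $cn$ positions and still lose a factor $\kappa/k$, on a problem in $\mathbb R^n$ (Thm. 3).

All results concern a fixed step size and the final iterate. We discuss what remains open in Sec. 5.

### Related Work

For uniform permutations and many epochs, tight rates follow from work including Safran and Shamir (2020), Mishchenko et al. (2020), Cha et al. (2023) and Liu and Zhou (2024). For few epochs, Liu (2026) proved that uniform reshuffling, with iterate averaging, is never worse than the with-replacement rate on smooth convex problems. Emmanouilidis (2027) surveys subsequent last-iterate results. Thm. 3 shows that a last-iterate guarantee of this kind for the function value cannot be derived from the $cn$-wise marginals of the permutation.

Kim et al. (2025) showed that a single adversarial order can be very slow when $k\lesssim\kappa$. Other papers design orders meant to improve on uniform ones (Rajput et al., 2022; Lu et al., 2022; Nguyen et al., 2026). We know of no earlier study of shuffled SGD under limited independence.

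The closest precedent is in hashing. Linear probing has constant expected cost under 5-wise independence (Pagh et al., 2009), but not always under 4-wise independence (Pătraşcu and Thorup, 2016). Our fourth-moment argument over dyadic intervals is in the spirit of the former paper.

Several other tools are borrowed. Thm. 5 uses the perturbation expansion of Aguech et al. (2000) and a matrix inequality of Mackey et al. (2014). A similar splitting of a matrix product by degree appears in Forbes and Kelley (2018). The use of many nearly orthogonal directions, each penalized by only some components, follows Feldman (2016).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. Norms are Euclidean or spectral, and $\log$ is the natural logarithm. The letters $c,C$ denote positive universal constants, which may change between occurrences. The notation $\tilde O$ hides only such constants and powers of $\log(nk)$.

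**Assumption 1.** We have $n\ge4$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth, and $F$ is $\lambda$-strongly convex with minimizer $x^*$. Moreover, $\|\nabla f_i(x^*)\|\le G$ for all $i$, and $\|\nabla F(x_0)\|\le G$.

We translate so that $x^*=0$ and $F(0)=0$. For quadratics, we write $f_i(x)=\frac12x^\top A_ix-b_i^\top x$ and $A=\frac1n\sum_iA_i$. Then $\sum_ib_i=0$.

**Shuffles.** A *shuffle* is a distribution $\mathcal D$ over permutations $\sigma$ of $[n]$, and $\mathcal U$ is the uniform one. It is *$r$-wise uniform* if the restriction of $\sigma$ to any set of at most $r$ positions has the same law as under $\mathcal U$. A function of $\sigma$ has *degree* at most $r$ if it is a sum of functions, each depending on at most $r$ of the values $\sigma(t)$. Such a function has the same mean under all $r$-wise uniform shuffles.

For prime $n$, the *affine* permutations are $t\mapsto ut+v \bmod n$ with $u\neq0$. A random one is 2-wise uniform. For $n=2^p$, identify $t$ with the binary digits of $t-1$. The affine permutations are then $t\mapsto Ut+v$, with $U$ invertible over $\mathbb F_2$. A random one is 3-wise uniform, because any three distinct points of $\mathbb F_2^p$ are affinely independent.

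**SGD.** An epoch with order $\sigma$ applies $x\leftarrow x-\eta\nabla f_{\sigma(t)}(x)$ for $t=1,\dots,n$. We let $x_j$ be the iterate after $j$ epochs. *Single shuffling* draws one $\sigma\sim\mathcal D$ and reuses it. *Random reshuffling* draws independently in every epoch. We write $\operatorname{Err}(\mathcal D)=\mathbb E F(x_k)$. The step size of Safran and Shamir, and its size relative to $1/L$, are
$$\eta_*=\frac{\log(nk)}{\lambda nk},\qquad \varepsilon=\eta_*L=\frac{\kappa\log(nk)}{nk}.$$

## 3 Lower Bounds

We begin with the affine shuffles, for which the failure is deterministic.

**Theorem 1 (Commuting Quadratics).** *Let $n\ge8$ be a prime or a power of two, and let $48k\le\kappa\le nk$. There is a diagonal quadratic problem satisfying Assumption 1, with $d\le8n+2$, such that for every $\eta>0$ and every sequence of affine permutations,*
$$F(x_k)\ \ge\ c\,\frac{G^2}{\lambda nk}\cdot\frac{\kappa}{k}.$$

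The problem consists mostly of relabeled variants of the third coordinate in the reshuffling construction of Safran and Shamir (2021). In such a coordinate, some components have no curvature and all push in the same direction. A uniform order mixes them with the curved components. An affine order ends with a long run of them in at least one of $O(n)$ coordinates.

Without commutativity, higher independence can be defeated too.

**Theorem 2 (General Quadratics).** *Let $n\ge C$, $\eta=\eta_*$, $\varepsilon\le1$, and let $r$ be an integer with*
$$1\le r\le\frac{\log n}{1000\log(\varepsilon^{-1}\log n)}.$$
*There are an $r$-wise uniform shuffle $\mathcal D$ and a quadratic problem satisfying Assumption 1, with $d=n^{O(r)}$, such that for both single shuffling and random reshuffling,*
$$F(x_k)\ge n^{0.9}\,\frac{G^2}{\lambda nk}\ \text{ surely under }\mathcal D,\qquad \operatorname{Err}(\mathcal U)=\tilde O\Big(\frac{G^2}{\lambda nk}\Big).$$

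Note that $n\ge\kappa/k$ here. The Hessians act on a tensor space, so that the iterate records short tuples of the components it has seen. Each entry of a tuple costs a factor of about $\varepsilon$ in squared norm. Tuples of length $O(r)$ identify the permutation, and the recorded signal is sent to a direction in which the remaining components are nearly flat.

For general convex components, the permutation can be recognized without this cost.

**Theorem 3 (Smooth Convex Components).** *For every even $n\ge C$ there is a $\lfloor cn\rfloor$-wise uniform shuffle $\mathcal D$ with the following property. For every step size with*
$$\frac{40}{Ln}\le\eta\le\min\Big\{\frac{20}{\lambda n},\frac1L\Big\},$$
*there is a problem on $\mathbb R^n$ satisfying Assumption 1 such that, for both single shuffling and random reshuffling,*
$$\Pr_{\mathcal D}\big[F(x_k)\ge cL\eta^2nG^2\big]\ge1-e^{-cn},\qquad \operatorname{Err}(\mathcal U)\le3\eta G^2.$$
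*In particular, if $\log n\le k\le\kappa/40$ and $\varepsilon\le1$, then $\eta_*$ is in this range, and $\mathcal D$ is worse than $\mathcal U$ by a factor $\Omega(\kappa/k)$.*

The proofs appear in Appendices A.1–A.3.

**Remark 1 (Retuning the Step Size).** If $120k\le\kappa\le nk$, then for every $\eta>0$ the shuffle of Thm. 3 misses the benchmark by a factor $\Omega(\min\{\kappa/k,k\})$ on some problem.

- For $\eta\le1/(\lambda nk)$ or $\eta>3/L$, use the two auxiliary coordinates in Appendix A.1.
- For $\eta>20/(\lambda n)$, use the function in Eq. (1) of Safran and Shamir (2021). The third case in their lower bound proofs gives error $\Omega(\eta G^2)$. This error has degree two in each permutation, so the bound also holds under $\mathcal D$.
- Otherwise, apply Thm. 3 with $L/3$ in place of $L$.

## 4 Matching Upper Bounds

The independence in Thm. 3 is optimal up to a constant, since an $n$-wise uniform shuffle is uniform. We now match the other two lower bounds. For a quadratic problem, let $\bar\kappa=\|A\|/\lambda\le\kappa$, and set
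$$\rho=\begin{cases}\dfrac{\bar\kappa}{k}&\text{for single shuffling,}\\[2mm] \min\Big\{\dfrac{\bar\kappa}{k},\ \dfrac{\min\{\kappa,d\bar\kappa\}}{nk}+\dfrac{\bar\kappa^2}{k^2}\Big\}&\text{for random reshuffling.}\end{cases}$$

**Theorem 4 (Commuting Quadratics).** *Consider a quadratic problem satisfying Assumption 1 whose Hessians commute. Let $\eta=\eta_*$ and $\varepsilon\le1$.*

1. *If $\mathcal D$ is 2-wise uniform, then $\operatorname{Err}(\mathcal D)\le\tilde O\big(\frac{G^2}{\lambda nk}\cdot\rho\big)$.*
2. *If $\mathcal D$ is 4-wise uniform, then $\operatorname{Err}(\mathcal D)\le\tilde O\big(\frac{G^2}{\lambda nk}\cdot\min\{1,\rho\}\big)$.*

For fixed $d$, Part 2 gives the rates that Safran and Shamir proved optimal for $\mathcal U$. It also shows that $\mathcal U$ attains the benchmark on the problem of Thm. 1. That problem has $\bar\kappa=\kappa$, so Part 1 is tight for few epochs, even among 3-wise uniform shuffles. Thus the two branches of the minimum in their bounds have different origins. Beating with-replacement SGD after many epochs takes only 2-wise uniformity, whereas keeping up with it before then takes 4-wise uniformity.

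For general quadratics, we compare $\mathcal D$ with $\mathcal U$ on each individual problem.

**Theorem 5 (General Quadratics).** *Consider any quadratic problem satisfying Assumption 1, in any dimension. Let $\eta=\eta_*$ and $\varepsilon\le c/\log^6(nk)$. If $\mathcal D$ is $r$-wise uniform with*
$$r\ge C\,\frac{\log(nk)}{\log(1/\varepsilon)},$$
*then random reshuffling satisfies*
$$\Big|\sqrt{\operatorname{Err}(\mathcal D)}-\sqrt{\operatorname{Err}(\mathcal U)}\Big|\le\frac{G}{\sqrt\lambda\,(nk)^4}.$$

In this range of $\varepsilon$, the quantities $\log(1/\varepsilon)$, $\log(\varepsilon^{-1}\log n)$ and $\log(nk/\kappa)$ agree up to constant factors. Hence Thms. 2 and 5 match when $k\le n^{O(1)}$. The threshold is constant when $nk/\kappa\ge n^{\Omega(1)}$, and grows to $\Theta(\log n/\log\log n)$ when $nk/\kappa$ is polylogarithmic.

The proofs appear in Appendices A.4 and A.5. Both bound a quantity that depends on the whole permutation by a function of low degree, whose mean can then be computed under $\mathcal U$.

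## 5 Discussion

The condition number marks a change in what SGD requires of its shuffle. With fewer than $\kappa$ epochs, a uniform shuffle gains nothing over with-replacement sampling in the worst case, and a weak shuffle can lose a polynomial factor. The independence that rules out this loss separates commuting quadratics, general quadratics and smooth convex functions.

Several questions remain. Thm. 5 uses independence across epochs, and we do not know its analogue for single shuffling. The threshold for general quadratics is established only at the step size $\eta_*$, and its constants are far from optimized. The shuffles in Thms. 2 and 3 come from a probabilistic argument, and the dimension grows with $n$, so less independence might suffice in fixed dimension. Finally, these two theorems show that independence alone is an insufficient criterion. They do not exclude particular shuffles with short seeds, such as cryptographic ones.

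## Appendix A: Proofs

We use the following inequality of Hoeffding (1963). A sum of $q$ values, sampled without replacement from a population lying in an interval of length $w$, exceeds its mean by $\tau$ with probability at most $\exp(-2\tau^2/(qw^2))$. The same holds for the lower tail. Lemmas 1–3 are stated and proved in Appendix B.

### A.1 Proof of Thm. 1

Let $\ell=\lceil n/8\rceil$. There is a family $\mathcal S$ of at most $8n$ subsets of $[n]$, each of size at most $n/2$, such that the last $\ell$ components of any affine order lie in some $S\in\mathcal S$.

- If $n=2^p$, take the $2(n-1)$ affine hyperplanes. The last $n/2$ positions form a hyperplane, and so does their image.
- If $n$ is prime, take the sets $u\cdot\{j\ell,\dots,j\ell+2\ell-1\}\bmod n$, for $u\neq0$ and $0\le j\le7$. The last $\ell$ components are $u$ times a run of $\ell$ consecutive residues, so they lie in one of these sets.

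Let $a=L/3$, $g=G/\sqrt{8n}$ and $g_S=g|S|/(n-|S|)\le g$. On coordinates $y$, $z$ and $(x_S)_{S\in\mathcal S}$, define
$$f_i=\frac\lambda2y^2+\frac L2z^2-\sum_{S\ni i}g\,x_S+\sum_{S\not\ni i}\Big(\frac a2x_S^2+g_Sx_S\Big).$$
The linear terms cancel in $F$, whose curvature along $x_S$ is at least $a/2\ge\lambda$. Initialize at $y=G/(2\lambda)$, $z=G/(2L)$ and $x_S=0$. Then Assumption 1 holds. We distinguish three cases.

- If $\eta\le1/(\lambda nk)$, the coordinate $y$ gives $F(x_k)\ge\frac{G^2}{8\lambda}(1-\frac1{nk})^{2nk}\ge\frac{G^2}{128\lambda}$. This suffices because $\kappa\le nk$.
- If $\eta>3/L$, the coordinate $z$ gives $F(x_k)\ge\frac{G^2}{8L}4^{nk}\ge\frac{G^2}{8\lambda}$.
- Otherwise $\eta a\le1$, and every step preserves the inequality $x_S\ge-g/a$. Choose $S$ containing the last $\ell$ components of the final epoch. Each of them increases $x_S$ by $\eta g$. Since $\eta a\ell\ge\kappa/(24k)\ge2$, the final value is at least $\eta g\ell-g/a\ge\eta g\ell/2$. Therefore
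$$F(x_k)\ge\frac a4\Big(\frac{\eta g\ell}2\Big)^2\ge cL\eta^2nG^2\ge c\,\frac{LG^2}{\lambda^2nk^2}.\qquad\blacksquare$$

### A.2 Proof of Thm. 2

Put $\delta=\varepsilon/\log n$. The hypothesis says that $\delta^r\ge n^{-1/1000}$. In particular, $\varepsilon\ge n^{-1/1000}$ and $r\le(\log n)/1000$. Set
$$\ell=\Big\lfloor\frac n{10\log n}\Big\rfloor,\quad\mu=1-\frac1\ell,\quad\theta=\sqrt{\frac{\varepsilon}{8\ell}},\quad m=28r,\quad N=16n^{6r}.$$

**The shuffle.** Split the last $3\ell$ positions into consecutive windows $W_+,W_0,W_-$ of length $\ell$, in this order. Draw independent uniform permutations $\sigma_1,\dots,\sigma_N$, and define
$$u_s=\frac{\mathbf 1_{\sigma_s(W_+)}-\mathbf 1_{\sigma_s(W_-)}}{\sqrt{2\ell}},\qquad S_s=\sigma_s(W_0\cup W_-).$$
Each $u_s$ is a unit vector orthogonal to $\mathbf 1$. By Hoeffding's inequality, $|\langle u_s,u_{s'}\rangle|\le n^{-1/4}$ for all $s\ne s'$, except with probability $4N^2e^{-\ell/(2\sqrt n)}=o(1)$.

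The functions of degree at most $r$ form a space of dimension at most $n^{2r}$. By Lemma 1, with probability at least $3/4$ the $\sigma_s$ support an $r$-wise uniform shuffle $\mathcal D$. Fix a draw with both properties.

**The problem.** Let $H_j=(\mathbb R^n)^{\otimes j}$ for $1\le j\le m$, and $H_{m+1}=\mathbb R^N\otimes\mathbb R^n$. We work in the orthogonal sum of these spaces. Define $\Phi:H_m\to\mathbb R^N$ by
$$(\Phi x)_s=\langle u_s^{\otimes m},x\rangle/\sqrt2.$$
The Gram matrix of the vectors $u_s^{\otimes m}$ has norm at most $1+Nn^{-m/4}\le2$, so $\|\Phi\|\le1$. We use the following operators.

- $C_i$ sends $x\in H_j$ to $x\otimes e_i$ for $j<m$, sends $x\in H_m$ to $\Phi x\otimes e_i$, and vanishes on $H_{m+1}$.
- $P_i$ projects onto the coordinates of $H_2,\dots,H_{m+1}$ whose last index is $i$.
- $R_i$ projects onto the coordinates $(s,j)$ of $H_{m+1}$ with $i\notin S_s$.
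- $\Pi$ projects onto $H_{m+1}$.

Let $x_0=0$, let $b_i=G(e_i-\mathbf 1/n)\in H_1$, and define $A_i$ by
$$\eta A_i=\frac1\ell I+\frac\varepsilon4(P_i+R_i)-\theta(C_i+C_i^\top).$$
Since $C_i=P_iC_i$ and $\|C_i\|\le1$,
$$2\theta|\langle x,C_ix\rangle|\le\frac\varepsilon4\|P_ix\|^2+\frac1{2\ell}\|x\|^2.\tag{1}$$
Hence the spectrum of $\eta A_i$ lies in $[\frac1{2\ell},\frac3{2\ell}+\frac{3\varepsilon}4]\subseteq[\eta\lambda,\varepsilon]$, and Assumption 1 holds. We also have $\sum_iP_i\preceq I$ and $\frac1n\sum_iR_i=(1-2\ell/n)\Pi$. Averaging (1) over $i$ therefore gives
$$\frac L{16}\|\Pi x\|^2\le F(x)\le\frac{\|x\|^2}{\eta\ell}+\frac L8\|\Pi x\|^2.\tag{2}$$

**One epoch.** Let $y_t$ be the iterates of an epoch with an arbitrary order $\sigma$, started at $y_0=0$. By induction, $P_iy_t=0$ until component $i$ is visited. So $P_{\sigma(t)}$ and $C_{\sigma(t)}^\top$ annihilate $y_{t-1}$, and
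$$y_t=\Big(\mu I-\frac\varepsilon4R_{\sigma(t)}\Big)y_{t-1}+\theta C_{\sigma(t)}y_{t-1}+\eta b_{\sigma(t)}.\tag{3}$$
Write $y^j_t$ for the part of $y_t$ in $H_j$. The vector $y^1_t$ is an orthogonal projection of $\eta G\sum_{\tau\le t}\mu^{t-\tau}e_{\sigma(\tau)}$, so $\|y^1_t\|^2\le\eta^2G^2\ell$. Different steps write to orthogonal parts of $H_{j+1}$, so $\max_t\|y_t^{j+1}\|^2\le\theta^2\ell\max_t\|y_t^j\|^2$. As $\theta^2\ell\le1/8$, we get
$$\|y_t^j\|^2\le\eta^2G^2\ell,\qquad\|y_t\|^2\le2\eta^2G^2\ell.\tag{4}$$
An epoch contracts distances by $(1-\frac1{2\ell})^n\le n^{-5}$. Thus $\|x_j\|\le2\eta G\sqrt\ell$ for all $j$. If $\sigma$ is the order of the final epoch, then $\|x_k-y_n\|\le\eta G$. Since $\sqrt F$ is $\sqrt{L/2}$-Lipschitz,
$$\big|\sqrt{F(x_k)}-\sqrt{F(y_n)}\big|\le\sqrt\eta\,G.\tag{5}$$

**The error under $\mathcal D$.** Let $\sigma=\sigma_s$ and $p_t^j=\langle u_s^{\otimes j},y_t^j\rangle$. By (3),
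$$p^1_t=\mu p^1_{t-1}+\eta G\,u_s(\sigma(t)),\qquad p^j_t=\mu p^j_{t-1}+\theta\,u_s(\sigma(t))\,p^{j-1}_{t-1}.$$
For $t\in W_0$, unrolling expresses $p^m_{t-1}$ as a sum of positive terms, one for each $m$-subset of $W_+$. Using $\mu^{2\ell}\ge1/16$ and $\binom\ell m\ge(\ell/m)^m$,
$$(p^m_{t-1})^2\ge\Big(\frac{\eta G}{16}\binom\ell m\theta^{m-1}(2\ell)^{-m/2}\Big)^2\ge c\,\eta^2G^2\ell\Big(\frac{\varepsilon}{16m^2}\Big)^m\ge c\,\eta^2G^2\ell\,\delta^{2m}.$$
Step $t\in W_0$ writes $\theta p^m_{t-1}/\sqrt2$ to the coordinate $(s,\sigma(t))$ of $H_{m+1}$. All later components lie in $S_s$, so this value is afterwards multiplied only by $\mu^{n-t}\ge1/16$. Summing over the $\ell$ steps of $W_0$ and using (2),
$$F(y_n)\ge c\,\varepsilon^2\ell\,\delta^{2m}\eta G^2\ge c\,n\,\delta^{58r}\eta G^2\ge c\,n^{0.94}\eta G^2.$$
With (5), this proves the first claim for large $n$.

**The error under $\mathcal U$.** By (3),
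$$\|\Pi y_n\|^2=\theta^2\sum_{t=1}^n\sum_{s=1}^N(\Phi y^m_{t-1})_s^2\prod_{\tau>t}\Big(\mu-\frac\varepsilon4\mathbb 1[\sigma(\tau)\notin S_s]\Big)^2.$$
Let $q=\lceil\varepsilon^{-1}\log^2n\rceil\le n$. Except with probability $Ne^{-q/8}\le1/n$, for every $s$ at least $q/4$ of the last $q$ components lie outside $S_s$. On this event, the product is at most $e^{-\varepsilon q/8}\le1/n$ whenever $t\le n-q$. Then (4) gives
$$\|\Pi y_n\|^2\le\theta^2(q+1)\eta^2G^2\ell\le\eta^2G^2\log^2n.$$
Off this event we use (4) directly. By (2) and (5), $\operatorname{Err}(\mathcal U)\le C\eta G^2\log^2n$. $\blacksquare$

### A.3 Proof of Thm. 3

Let $\ell=n/20$, $\mu=1-1/\ell$ and $\gamma=10^{-6}$.

**The shuffle.** For a set $S\subset[n]$ of size $n/2$, let $\chi_S\in\{\pm1\}^n$ equal $1$ exactly on $S$. Say that $\sigma$ *avoids* $S$ if
$$\sum_{\tau\le t}\mu^{t-\tau}\chi_S(\sigma(\tau))\le\ell/4\quad\text{for all }t\in[n].$$
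By summation by parts, the left side is at most $2\max_j|\sum_{\tau\le j}\chi_S(\sigma(\tau))|$. Suppose that $\sigma$ and $S$ are independent and one of them is uniform. By Hoeffding's inequality, avoidance then fails with probability at most $2ne^{-n/51200}\le e^{-4\gamma n}$.

Let $r=\lfloor cn\rfloor$, and let $V$ be the span of the functions $S\mapsto\mathbb 1[J\subseteq S]$ with $|J|\le r$. Its dimension is $D\le(e/c)^{cn}$. For small enough $c$, we have $N:=16D^3\le e^{\gamma n}$.

Draw independent uniform sets $S_1,\dots,S_N$ of size $n/2$. Let $\mathcal U_s$ be uniform over the orders whose last $n/2$ components form $S_s$. The quantity
$$\sum_{s\ne s'}\Pr_{\sigma\sim\mathcal U_s}[\sigma\text{ does not avoid }S_{s'}]$$
has mean at most $e^{-2\gamma n}$. By Markov's inequality and Lemma 1, we can fix the sets so that this quantity is at most $e^{-\gamma n}$ and weights $w_s$ as in the lemma exist.

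Let $\mathcal D=\sum_sw_s\mathcal U_s$. Given $S_s$, the probability that $r$ specified positions receive the components $i_1,\dots,i_r$ depends only on $S_s\cap\{i_1,\dots,i_r\}$. It is therefore a function in $V$, and so $\mathcal D$ is $r$-wise uniform.

Under $\mathcal D$, call an epoch drawn from $\mathcal U_s$ *good* if it avoids every $S_{s'}$ with $s'\ne s$. Under $\mathcal U$, call it good if it avoids all the sets. In both cases, an epoch is good with probability at least $1-e^{-\gamma n}$.

**The problem.** Let $a=1/(\eta\ell)\in[\lambda,L/2]$, $b_i=G(e_i-\mathbf 1/n)$ and $x_0=0$. Define
$$K_i=\{x:\ \langle\chi_{S_s},x\rangle\le\eta G\ell/2\ \text{ for all $s$ with } i\notin S_s\},$$
$$f_i(x)=\frac a2\|x\|^2-\langle b_i,x\rangle+\frac L4\operatorname{dist}(x,K_i)^2.$$
Each $K_i$ is closed and convex, and contains $0$. So $f_i$ is $a$-strongly convex and $L$-smooth, and Assumption 1 holds with $x^*=0$. Each SGD step is a $\mu$-Lipschitz map that sends $0$ to $\eta b_i$. Hence all iterates have norm at most $\eta G\ell$.

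**Good epochs.** Let $y_t=\eta\sum_{\tau\le t}\mu^{t-\tau}b_{\sigma(\tau)}$. As in (4), $\|y_t\|\le\eta G\sqrt\ell$. Moreover,
$$\langle\chi_S,y_t\rangle=\eta G\sum_{\tau\le t}\mu^{t-\tau}\chi_S(\sigma(\tau)).$$
In a good epoch, $y_{t-1}\in K_{\sigma(t)}$ for all $t$. Indeed, the constraints of the avoided sets hold by definition. For the epoch's own set $S_s$, we have $\langle\chi_{S_s},y_{t-1}\rangle\le0$ when $t\le n/2$, and the constraint is absent from $K_{\sigma(t)}$ when $t>n/2$.

Thus a good epoch started at $0$ ends at $y_n$. Started at $x$, it ends within $\mu^n\|x\|\le e^{-20}\|x\|$ of $y_n$.

With probability at least $1-ne^{-\gamma n}$, the last $\min\{k,n\}$ epochs are all good. On this event, iterating the last bound shows that $x_{k-1}$ and $x_k$ have norm at most $2\eta G\sqrt\ell$. So, with $y_n$ taken from the final epoch, every $S$ satisfies
$$|\langle\chi_S,x_k-y_n\rangle|\le2e^{-20}\eta G\sqrt{n\ell}\le\eta G\ell/8.\tag{6}$$

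**The error under $\mathcal D$.** If the final epoch is drawn from $\mathcal U_s$, then
$$\langle\chi_{S_s},y_n\rangle=\eta G\ell(1-\mu^{n/2})^2\ge\tfrac78\eta G\ell.$$
By (6), $\operatorname{dist}(x_k,K_i)\ge\eta G\ell/(4\sqrt n)$ for each of the $n/2$ indices $i\notin S_s$. Hence $F(x_k)\ge cL\eta^2nG^2$ on the event above.

**The error under $\mathcal U$.** On the same event, (6) places $x_k$ in every $K_i$. So $F(x_k)=\frac a2\|x_k\|^2\le2\eta G^2$. The complement contributes at most $ne^{-\gamma n}\cdot\frac L2(\eta G\ell)^2\le\eta G^2$ to the mean. $\blacksquare$

### A.4 Proof of Thm. 4

As in Safran and Shamir (2021), we diagonalize the $A_i$ in a common orthonormal basis and treat each coordinate separately. In one coordinate, write $f_i(x)=\frac{a_i}2x^2-\beta_ix$, and let $a\ge\lambda$ be the mean of the $a_i$. Use the notation of Lemma 2 with $\alpha_i=\eta a_i$, and let $z=n\bar\alpha=\eta na$. Then
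$$z\le\frac{\bar\kappa\log(nk)}k,\qquad P\le e^{-z},\qquad\tfrac12\min\{1,z\}\le1-P\le\min\{1,z\}.$$
Epoch $j$ maps $x$ to $Px+\eta X_j$, where $X_j$ is distributed as $X$. Therefore
$$x_k=P^kx_0+\xi,\qquad\xi=\eta\sum_{j=1}^kP^{k-j}X_j,$$
and the coordinate contributes at most $aP^{2k}x_0^2+a\,\mathbb E\xi^2$ to the error. Since $P^{2k}\le(nk)^{-2}$, the first terms sum over the coordinates to at most $G^2/(\lambda n^2k^2)$. This is within all the claimed bounds.

For both sampling schemes, Minkowski's inequality gives $\mathbb E\xi^2\le\eta^2\mathbb EX^2/(1-P)^2$. Under 2-wise uniformity, Lemma 2(a) then yields
$$a\,\mathbb E\xi^2\le h^2\eta s^2z.\tag{7}$$
Under 4-wise uniformity, we use (7) when $z\le1$ and Lemma 2(b) when $z>1$, and obtain
$$a\,\mathbb E\xi^2\le Ch^3\eta s^2.\tag{8}$$
For random reshuffling the $X_j$ are independent, so
$$\mathbb E\xi^2\le\frac{\eta^2(\mathbb EX)^2}{(1-P)^2}+\frac{\eta^2\,\mathbb EX^2}{1-P}.$$
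If $z\le1$, then Lemma 2(a) and the inequality $(\sum_i\alpha_i|\beta_i|)^2\le z\sum_i\alpha_i\beta_i^2$ give
$$a\,\mathbb E\xi^2\le\frac{8\eta^2}n\sum_ia_i\beta_i^2+9h^2\eta s^2z^2.\tag{9}$$
If $z>1$, then (9) follows from (7).

Summed over the coordinates, $s^2$ totals at most $G^2$, and $\frac1n\sum_ia_i\beta_i^2$ totals at most $\min\{L,d\|A\|\}\,G^2$. Substituting $\eta=\eta_*$, Part 1 follows from (7) and (9). Part 2 follows from Part 1 and (8). $\blacksquare$

### A.5 Proof of Thm. 5

Let $m=1+\lceil40\log(nk)/\log(1/\varepsilon)\rceil$. Since $\varepsilon\ge1/(nk)$, the hypothesis gives $r\ge2m+2$ for large enough $C$.

**A low-degree approximation of one epoch.** Put $M=I-\eta A$ and $\Delta_i=A_i-A$. Consider an epoch started at a fixed point $x$, and let $y_t$ be the iterate before step $t$, for $t=1,\dots,n+1$. Define $y^{(0)}_1=x$, $y_1^{(j)}=0$ for $j\ge1$, and
$$y^{(0)}_{t+1}=My^{(0)}_t+\eta b_{\sigma(t)},\qquad y^{(j)}_{t+1}=My^{(j)}_t-\eta\Delta_{\sigma(t)}y^{(j-1)}_t.\tag{10}$$
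Then $y_t^{(j)}$ has degree at most $j+1$. The remainder $\zeta_t=y_t-\sum_{j=0}^my_t^{(j)}$ satisfies $\zeta_1=0$ and
$$\zeta_{t+1}=(I-\eta A_{\sigma(t)})\zeta_t-\eta\Delta_{\sigma(t)}y^{(m)}_t.$$
The matrices $I-\eta A_i$ and $\eta\Delta_i$ have norm at most $1$. So for every $\sigma$,
$$\|\zeta_{n+1}\|^2\le n\sum_{t=1}^{n+1}\|y^{(m)}_t\|^2.$$
The right side has degree at most $2m+2$, so it has the same mean under $\mathcal D$ and $\mathcal U$. We bound this mean by Lemma 3.

Since $m\le42\log(nk)$, the assumption on $\varepsilon$ gives $\varepsilon m\log^2n\le42\sqrt{c\varepsilon}$. For small enough $c$, the quantity $\omega$ in Lemma 3 is thus at most $\varepsilon^{1/4}$, and $\omega^{2(m-1)}\le(nk)^{-20}$.

Each step increases the norm of the iterate by at most $\eta G$. So at the start of any epoch, $\|x\|+\eta nG\le G/\lambda+\eta nkG\le nkG/\lambda$. Using $n(n+1)^5\le4n^6$, we conclude that under either shuffle,
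$$\big(\mathbb E\|\zeta_{n+1}\|^2\big)^{1/2}\le2(nk)^{-6}G/\lambda.\tag{11}$$

**Replacing one epoch at a time.** Consider two runs with independent epochs, whose laws differ only in that one epoch uses $\mathcal D$ in the first run and $\mathcal U$ in the second. Condition on the orders of all other epochs. Then $x$ is fixed, and $x_k=By_{n+1}+v$ for a fixed vector $v$ and a fixed matrix $B$ with $\|B\|\le1$.

The vector $\hat x=x_k-B\zeta_{n+1}$ has degree at most $m+1$. So $\mathbb EF(\hat x)$ is the same in both runs. Now remove the conditioning. Since $\sqrt F$ is $\sqrt{L/2}$-Lipschitz, Minkowski's inequality and (11) show that the two values of $\sqrt{\mathbb EF(x_k)}$ differ by at most $4\sqrt{L/2}\,(nk)^{-6}G/\lambda$.

Summing over the $k\le nk/4$ epochs and using $L\le\lambda nk$ proves the theorem. $\blacksquare$

## Appendix B: Technical Lemmas

### B.1 Exact Uniformity on a Random Support

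It is known that $r$-wise uniform shuffles with small random supports exist (Alon and Lovett, 2013). We include a short proof of the form we need, using least-squares cubature weights as in Migliorati and Nobile (2022).

**Lemma 1.** *Let a group act transitively on a finite set $\Omega$. Let $V$ be an invariant $D$-dimensional space of real functions on $\Omega$ that contains the constants. Draw $N\ge16D^3$ independent uniform points $\omega_s\in\Omega$. With probability at least $3/4$, there is a probability vector $w$ such that $\sum_sw_sf(\omega_s)$ equals the uniform mean of $f$, for all $f\in V$.*

*Proof.* Let $\phi=(1,\phi_2,\dots,\phi_D)$ be an orthonormal basis of $V$ for the uniform measure. The function $\|\phi(\omega)\|^2$ does not depend on the choice of orthonormal basis. It is therefore invariant, hence constant, and equal to its mean $D$.

Let $\Gamma=\frac1N\sum_s\phi(\omega_s)\phi(\omega_s)^\top$. Then $\mathbb E\|\Gamma-I\|_F^2\le D^2/N\le1/(16D)$. So with probability at least $3/4$ we have $\|\Gamma-I\|\le1/(2\sqrt D)$, and thus $\|\Gamma^{-1}-I\|\le1/\sqrt D$.

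Set $w_s=\frac1N\phi(\omega_s)^\top\Gamma^{-1}e_1$. Then $Nw_s\ge1-\sqrt D\,\|\Gamma^{-1}-I\|\ge0$. Also $\sum_sw_s\phi(\omega_s)=e_1$, which is the uniform mean of $\phi$. $\blacksquare$

### B.2 The Noise of One Epoch

The next lemma is a limited-independence counterpart of Lemma 1 in Safran and Shamir (2021).

**Lemma 2.** *Let $n\ge4$, let $\alpha_i\in[0,1]$ have mean $\bar\alpha>0$, and let $\sum_i\beta_i=0$. Put $s^2=\frac1n\sum_i\beta_i^2$, $P=\prod_i(1-\alpha_i)$, $h=1+\log_2n$, and*
$$X=\sum_{j=1}^n\beta_{\sigma(j)}\prod_{t>j}(1-\alpha_{\sigma(t)}).$$

*(a) If $\sigma$ is 2-wise uniform, then $\mathbb EX^2\le(1-P)^2h^2ns^2$ and $|\mathbb EX|\le\sum_i\alpha_i|\beta_i|+(n\bar\alpha)^2h\sqrt n\,s$.*

*(b) If $\sigma$ is 4-wise uniform, then $\mathbb EX^2\le Ch^3s^2/\bar\alpha$.*

*Proof.* Reversing the order preserves $r$-wise uniformity. So we may take $X=\sum_j\beta_{\sigma(j)}W_j$, where $W_j=\prod_{t<j}(1-\alpha_{\sigma(t)})$. Write $B_I=\sum_{t\in I}\beta_{\sigma(t)}$. Since $B_{[n]}=0$, summation by parts gives
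$$X=\sum_{j=1}^n(W_j-W_{j+1})B_{[j]}.\tag{12}$$
Let $\mathcal I$ be the family of dyadic intervals $\{(p-1)2^q+1,\dots,p2^q\}$ contained in $[n]$. They have at most $h$ different lengths, and each $[j]$ is a disjoint union of at most $h$ of them. Under 2-wise uniformity,
$$\mathbb EB_I^2=\frac{|I|(n-|I|)}{n-1}s^2\le|I|s^2.$$

**(a)** Let $B^*=\max_j|B_{[j]}|$. By Cauchy–Schwarz, $(B^*)^2\le h\sum_{I\in\mathcal I}B_I^2$, so $\mathbb E(B^*)^2\le h^2ns^2$. This is the Rademacher–Menshov argument. The weights in (12) are nonnegative and sum to $1-P$, which proves the first bound.

Next, $W_j-W_{j+1}=\alpha_{\sigma(j)}W_j$ and $0\le1-W_j\le n\bar\alpha$. So $X$ is within $(n\bar\alpha)^2B^*$ of $\sum_j\alpha_{\sigma(j)}B_{[j]}$. The latter has degree two, and its mean is
$$\sum_{j=1}^n\Big(1-\frac{j-1}{n-1}\Big)\frac1n\sum_i\alpha_i\beta_i=\frac12\sum_i\alpha_i\beta_i.$$
This proves the second bound.

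**(b)** We have $W_j-W_{j+1}\le2\sqrt{W_j}(\sqrt{W_j}-\sqrt{W_{j+1}})$, and $W_j$ is nonincreasing. Hence (12) implies
$$X^2\le4\max_jW_jB_{[j]}^2\le4h\sum_{I\in\mathcal I}W_{\max I}B_I^2.$$
Since $\sum_{I\in\mathcal I}|I|/\max I\le h^2$, it suffices to prove, for $j=\max I$ and $y=j\bar\alpha$, that
$$\mathbb E[W_jB_I^2]\le C|I|s^2/y.\tag{13}$$
This is immediate when $y\le1$, so assume $y>1$, which forces $j\ge2$.

Let $u_i=\alpha_i-\bar\alpha$ and $U=\sum_{t\le j}u_{\sigma(t)}$. Then $W_j\le e^{1-y-U}$ and $y+U\ge0$. Splitting according to whether $|U|\le y/2$ gives
$$W_j\le e\Big(\frac1y+\frac{4U^2}{y^2}\Big).$$
Thus (13) follows from
$$\mathbb E[U^2B_I^2]\le(7+3y)|I|s^2.\tag{14}$$
The function $U^2B_I^2$ has degree four, so we may prove (14) for a uniform $\sigma$. Note that $|u_i|\le1$, $\sum_iu_i=0$, and $Q:=\sum_iu_i^2\le n\bar\alpha$. Expand $B_I^2=\sum_{i,i'}\beta_i\beta_{i'}\mathbb 1[i,i'\in\sigma(I)]$.

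*Diagonal terms.* The event $i\in\sigma(I)$ has probability $|I|/n$. Given this event, $U$ is $u_i$ plus a sample of $j-1$ of the other values. Its mean is at most $1$ in absolute value, and its variance is at most $(j-1)Q/(n-1)\le y$. These terms contribute at most $(1+y)|I|s^2$.

*Off-diagonal terms.* The event $i,i'\in\sigma(I)$ has the same probability for all $i\neq i'$, at most $(|I|/n)^2$. If this probability is positive, the formulas for the mean and variance of a sample without replacement give
$$\mathbb E[U^2\mid i,i'\in\sigma(I)]=c_1(u_i+u_{i'})^2+c_2(Q-u_i^2-u_{i'}^2),$$
where
$$c_2=\frac{(j-2)(n-j)}{(n-2)(n-3)}\in[0,1],\qquad c_1=\Big(\frac{n-j}{n-2}\Big)^2-\frac{c_2}{n-2}\in[-1,1].$$
Using $\sum_i\beta_i=0$,
$$\Big|\sum_{i\ne i'}\beta_i\beta_{i'}(u_i+u_{i'})^2\Big|=\Big|2\Big(\sum_i\beta_iu_i\Big)^2-4\sum_i\beta_i^2u_i^2\Big|\le2n^2s^2\bar\alpha+4ns^2,$$
$$\sum_{i\ne i'}\beta_i\beta_{i'}(Q-u_i^2-u_{i'}^2)=-\sum_i\beta_i^2(Q-2u_i^2)\le2ns^2.$$
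Since $|I|\le j$, these terms contribute at most $(2y+6)|I|s^2$. This proves (14). $\blacksquare$

### B.3 Decay of the Perturbation Expansion

We use Corollary 10.3 of Mackey et al. (2014). Let $(Y_{t,i})_{t,i\in[n]}$ be symmetric $p\times p$ matrices with $\sum_{t,i}Y_{t,i}=0$, $\|Y_{t,i}\|\le R$ and $\frac1n\|\sum_{t,i}Y_{t,i}^2\|\le v$. Then for a uniform $\sigma$ and all $\tau\ge0$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_tY_{t,\sigma(t)}\Big)\ge\tau\Big]\le p\exp\Big(-\frac{\tau^2}{C(v+R\tau)}\Big).\tag{15}$$

**Lemma 3.** *Let $\eta L=\varepsilon\le1$ and $m\ge2$. Put $u=\varepsilon m\log^2n$ and $\omega=C(\sqrt u+u)$. For a uniform $\sigma$, the sequence in (10) satisfies*
$$\mathbb E\sum_{t=1}^{n+1}\|y_t^{(m)}\|^2\le(n+1)^5\,\omega^{2(m-1)}\,(\|x\|+\eta nG)^2.$$

*Proof.* **Reducing the dimension.** Let $K$ be the span of the vectors
$$M^{s_j}\Delta_{i_j}\cdots M^{s_1}\Delta_{i_1}M^{s_0}v,\qquad 0\le j\le m,\quad 0\le s_0,\dots,s_j\le n,\quad v\in\{x,b_1,\dots,b_n\}.$$
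Replace each $A_i$ by its compression to $K$. This preserves $0\preceq A_i\preceq LI$ and $A\succeq\lambda I$. It also preserves each displayed vector, because applying the factors one at a time never leaves $K$. So $y^{(m)}$ is unchanged, and we may assume $d\le(n+1)^{2m+3}$.

**Factoring the recursion.** View $y^{(j)}$ as a vector in $\mathbb R^{n+1}\otimes\mathbb R^d$. Let $E_t$ embed $\mathbb R^d$ as block $t$. Let $J$ move each block to the next one, discarding the last. The matrices $M$ and $A$ act blockwise. Define
$$V=\eta\sum_{t=1}^nE_t\Delta_{\sigma(t)}E_t^\top,\qquad Q=\sum_{s=0}^nc_s(JM)^s,\qquad c_s=4^{-s}\binom{2s}s.$$
The $c_s$ are the Taylor coefficients of $(1-z)^{-1/2}$, and $J^{n+1}=0$. Hence $Q^2=(I-JM)^{-1}$. Since $Q$ commutes with $J$, the recursion (10) reads $y^{(j)}=-QJQVy^{(j-1)}$. With $Z=QVQ$, we obtain
$$y^{(m)}=(-1)^mQJ(ZJ)^{m-1}QVy^{(0)}.$$
We have $\|Q\|\le n+1$, $\|V\|\le1$ and $\|y^{(0)}\|\le\sqrt{n+1}\,(\|x\|+\eta nG)$. It remains to show that $(\mathbb E\|Z\|^{2m})^{1/(2m)}\le\omega$.

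**Bounding $Z$.** Let $h=1+\log(n+1)$. Since $c_s^2\le1/(s+1)$ and $0\preceq M\preceq I$,
$$\|QE_t\|^2\le h,\qquad\|E_t^\top Q\|^2\le h.$$
The matrix $(\eta A)^{1/2}$ commutes with $Q$. On an eigenspace of $M$ with eigenvalue $\mu\in[0,1)$, their product has norm at most $\sqrt{1-\mu}\sum_sc_s\mu^s\le1$. Hence $\|(\eta A)^{1/2}Q\|\le1$.

Write $Z=\sum_tZ_{t,\sigma(t)}$, where $Z_{t,i}=\eta\,QE_t\Delta_iE_t^\top Q$. Then $\sum_iZ_{t,i}=0$ and $\|Z_{t,i}\|\le h\varepsilon$. Since $\frac1n\sum_i\Delta_i^2\preceq\frac1n\sum_iA_i^2\preceq LA$,
$$\frac1n\sum_{t,i}Z_{t,i}^\top Z_{t,i}\preceq h\varepsilon\,Q^\top(\eta A)Q\preceq h\varepsilon I.$$
In the same way, $\frac1n\sum_{t,i}Z_{t,i}Z_{t,i}^\top\preceq h\varepsilon I$.

Apply (15) to the symmetric dilations $Y_{t,i}=\begin{pmatrix}0&Z_{t,i}\\Z_{t,i}^\top&0\end{pmatrix}$, with $v=R=h\varepsilon$ and $p\le2(n+1)^{2m+4}$. For every $\tau\ge0$, with probability at least $1-e^{-\tau}$,
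$$\|Z\|\le C\Big(\sqrt{h\varepsilon(\log p+\tau)}+h\varepsilon(\log p+\tau)\Big).$$
Since $h\le C\log n$ and $\log p\le Cm\log n$, integrating this tail gives $(\mathbb E\|Z\|^{2m})^{1/(2m)}\le C(\sqrt u+u)$. $\blacksquare$
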